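# A Self-Adaptive Algorithm with the Optimal Accuracy Trade-Off for the Split Minimization Problem and the Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a convex split minimization problem and the fixed point problem of a nonexpansive mapping $S$ in Hilbert spaces, assuming that they have a common solution. We construct an inertial self-adaptive algorithm that needs no operator norm, converges strongly to the common solution nearest to a given point, and has explicit last-iterate bounds for both residuals. We then determine the worst-case cost of the problem for deterministic methods in infinite dimensions. A relative fixed point residual $\varepsilon$ together with a relative split residual $\eta$ costs
$$\frac{1+o(1)}{\varepsilon(\varepsilon+2\eta)}\qquad(\varepsilon,\eta\to0)$$
evaluations of $S$. The number of evaluations of the other operators must be at least of order $1/\eta$. With suitable parameters, the algorithm attains both bounds simultaneously, up to absolute constant factors.

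## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$, and $S:H_1\to H_1$ is nonexpansive. The functions $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous.

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under $A$ lies in another. Byrne's CQ algorithm [2] solves it with a step size depending on $\|A\|$, and López et al. [3] replaced this step size by a self-adaptive one. Moudafi and Thakur [4] carried the idea over to the split minimization problem (SMP):
$$\text{find } x\in\arg\min f\quad\text{such that}\quad Ax\in\arg\min g. \tag{1}$$
Abbas et al. [5] gave strongly convergent variants. We write $\Gamma$ for the solution set of (1) and put $\Omega=\Gamma\cap Fix(S)$.

To find a point of $\Omega$, Kaewyong and Sitthithakerngkiet [6] proposed the scheme
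$$\begin{aligned}u_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\operatorname{prox}_{\lambda\tau_nf}\big(u_n-\tau_nA^*(I-\operatorname{prox}_{\lambda g})Au_n\big),\\ x_{n+1}&=\alpha_nx_n+(1-\alpha_n)S[\delta_nv+(1-\delta_n)y_n],\end{aligned}\tag{2}$$
with a self-adaptive $\tau_n$. Their main theorem asserts strong convergence to the projection $P_\Omega v$, under conditions that include $\theta_n\|x_n-x_{n-1}\|/\delta_n\to0$. Later work on split feasibility allows demicontractive mappings [7] or removes this condition on the inertia [8]. These are convergence theorems without rates.

To discuss rates, fix $\lambda>0$. We measure the error by $\|x-Sx\|$ and by the *split residual* $E(x)\ge0$, where
$$E(x)^2=\|x-\bar x\|^2+\|Ax-\bar y\|^2+2\lambda\big(f(\bar x)-\min f\big)+2\lambda\big(g(\bar y)-\min g\big),\tag{3}$$
with $\bar x=\operatorname{prox}_{\lambda f}x$ and $\bar y=\operatorname{prox}_{\lambda g}Ax$. Thus $E$ controls both proximal residuals and both objective gaps.

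Each residual is well understood on its own. Halpern's iteration [9] gives $\|x-Sx\|=O(1/N)$ after $N$ evaluations [10–12], which is optimal [13]. Nesterov's method [14] gives $E=O(1/N)$, which is also optimal [15]. Acceleration has been combined with strong convergence through Tikhonov terms [16,17].

The methods closest to ours are the accelerated and sliding methods of Chen, Lan and Ouyang [18], Lan and Ouyang [19], and Kovalev and Borodich [20]. They treat the sum of a gradient and a monotone operator, and [19,20] count the evaluations of each term separately. However, they bound a gap function of the *sum*, whereas a common solution must make each term small. We will see that this costs more: the two rates $O(1/N)$ cannot be guaranteed together.

This paper has three aims, all under the assumption $\Omega\neq\emptyset$:

1. To obtain strong convergence to $P_\Omega v$, together with bounds on both residuals, without knowing $\|A\|$ and without a smallness condition on the inertia (Theorem 1).
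2. To find, for deterministic methods in infinite dimensions, the cost of every pair of small accuracies, including the exact leading constant for the evaluations of $S$ (Theorem 2).
3. To describe all pairs of polynomial rates that are attainable in this model (Corollary 1).

## 2. Preliminaries

We put $F=I-S$. The Moreau envelope $f_\lambda(x)=\min_u\{f(u)+\frac1{2\lambda}\|u-x\|^2\}$ is convex and differentiable, and $\nabla(\lambda f_\lambda)=I-\operatorname{prox}_{\lambda f}$ is nonexpansive. Proximal operators are firmly nonexpansive. These facts and the next lemma can be found in [21].

**Lemma 1.** *For all $w,p,q\in H_1$,*
$$2\langle w-p,p-q\rangle=\|w-q\|^2-\|w-p\|^2-\|p-q\|^2,\tag{4}$$
$$\langle Fp-Fq,p-q\rangle\ge\tfrac12\|Fp-Fq\|^2.\tag{5}$$
*Moreover, if $y_n\rightharpoonup y$ and $Fy_n\to0$, then $Fy=0$.*

**Lemma 2.** *Let $V:H_1\to H_1$ be nonexpansive, let $Vq=q$, and let $h_{k+1}=\frac1{k+1}h_1+\frac k{k+1}Vh_k$. Then, for $k\ge1$,*
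$$\|h_k-Vh_k\|\le\frac{2\|h_1-q\|}k,\qquad \|h_k-q\|^2-\|Vh_k-q\|^2\le\frac{\|h_1-q\|^2}k.\tag{6}$$

**Proof.** The first bound is Lieder's [11]. We derive both from the potential used in [12]. Put $r_k=h_k-Vh_k$ and $J_k=k(k-1)\|r_k\|^2-2k\langle r_k,h_1-h_k\rangle$. We have
$$h_{k+1}-h_k=\frac{h_1-h_{k+1}}k-r_k=\frac{h_1-h_k}{k+1}-\frac k{k+1}r_k.$$
By (5) for $I-V$, we have $\|r_{k+1}-r_k\|^2\le2\langle r_{k+1}-r_k,h_{k+1}-h_k\rangle$. Pair $r_{k+1}$ with the first expression and $r_k$ with the second, and multiply by $k(k+1)$. This gives $J_{k+1}\le J_k$, so $J_k\le J_1=0$. Hence
$$0\le\|h_k-q\|^2-\|Vh_k-q\|^2=2\langle r_k,h_k-q\rangle-\|r_k\|^2\le2\|r_k\|\|h_1-q\|-k\|r_k\|^2,$$
which implies both bounds. □

**Lemma 3.** *Refs. [14,22,23]: Let $\psi:H_1\to\mathbb R$ be convex, with a $\Lambda$-Lipschitz gradient and a minimizer $p^*$. Starting from $u$, make $k$ steps of Nesterov's method and then $k$ steps of the method OGM-G of Kim and Fessler, both with step size $1/\Lambda$. This uses $2k$ gradients, and the output $p$ satisfies*
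$$\|\nabla\psi(p)\|\le\frac{3\Lambda\|u-p^*\|}{(k+1)^2}.$$

Indeed, the first stage leaves an objective gap $\Delta\le2\Lambda\|u-p^*\|^2/(k+1)^2$, and [22, Theorem 6.1] gives $\|\nabla\psi(p)\|^2\le4\Lambda\Delta/(k+1)^2$. The Euclidean statements apply in $H_1$ after restricting $\psi$ to the span of $p^*$, the iterates and their gradients.

We approximate resolvents with a relative error, in the manner of Solodov and Svaiter [24], by two finite procedures.

- For $\gamma>0$, let $\mathcal H(\gamma,w,u)$ be the point $h_k$ of Lemma 2, where $V=(w+\gamma S)/(1+\gamma)$, $h_1=u$ and $k=\lceil10(1+\gamma)\rceil$. It uses at most $10(1+\gamma)$ evaluations of $S$.
- For $\kappa>0$ and $M=\nabla\varphi$ with $\varphi$ convex, let $\mathcal G(M,\kappa,w,u)$ be the output of the method in Lemma 3, where $\psi=\varphi+\frac12\|\cdot-w\|^2$, $\Lambda=1+\kappa$ and $k=\lceil4\sqrt{1+\kappa}\rceil$. It uses at most $10\sqrt{1+\kappa}$ evaluations of $M$, and it is defined even if $M$ is not $\kappa$-Lipschitz.

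**Lemma 4.** *Suppose that $M=\gamma F$ and $p=\mathcal H(\gamma,w,u)$, or that $M$ is the $\kappa$-Lipschitz gradient of a convex function and $p=\mathcal G(M,\kappa,w,u)$. Then*
$$\|p+Mp-w\|\le\tfrac14\|p-u\|.\tag{7}$$

**Proof.** Let $p^*=(I+M)^{-1}w$ and $e=\|p+Mp-w\|$. In the first case $e=(1+\gamma)\|p-Vp\|$, and in the second $e=\|\nabla\psi(p)\|$. Lemmas 2 and 3 give $5e\le\|u-p^*\|$. Monotonicity of $M$ gives $\|p-p^*\|\le e$. Hence $5e\le\|u-p\|+e$. □

## 3. Results

Assume that $\Omega\ne\emptyset$. Put $|d|_A^2=\|d\|^2+\|Ad\|^2$ and
$$\Phi(x)=\tfrac12E(x)^2=\lambda\big(f_\lambda(x)-\min f\big)+\lambda\big(g_\lambda(Ax)-\min g\big).$$
The function $\Phi$ is convex and nonnegative, and it vanishes exactly on $\Gamma$. Its gradient
$$\nabla\Phi(x)=(I-\operatorname{prox}_{\lambda f})x+A^*(I-\operatorname{prox}_{\lambda g})Ax\tag{8}$$
does not involve the minimal values. A *split evaluation* is one evaluation of $A$, $A^*$, $\operatorname{prox}_{\lambda f}$ or $\operatorname{prox}_{\lambda g}$.

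**Lemma 5.** *The gradient $\nabla\Phi$ is $(1+\|A\|^2)$-Lipschitz, and*
$$E(x+d)\le E(x)+|d|_A\qquad(x,d\in H_1).\tag{9}$$

**Proof.** The first claim follows from (8). The descent lemma for the two envelopes gives
$$0\le\Phi(x+td)\le\Phi(x)+t\langle\nabla\Phi(x),d\rangle+\tfrac12t^2|d|_A^2\qquad(t\in\mathbb R).$$
The discriminant of this quadratic is nonpositive, so $|\langle\nabla\Phi(x),d\rangle|\le E(x)|d|_A$. Taking $t=1$ gives (9). □

The parameters can be chosen without any information about the problem.

**Assumption 1.**

(A1) $\lambda>0$, $\ell_0>0$, $\alpha\ge1$ and $\beta\ge1/\ell_0$;

(A2) $a,b\in(0,1/4]$.

**Theorem 1.** *Let $A,S,f,g$ be as in Section 1, let $\Omega\neq\emptyset$, and let Assumption 1 hold. For $v\in H_1$, put $z=P_\Omega v$ and $R=\|v-z\|$. Let $L\ge\max\{\ell_0,1+\|A\|^2\}$. Then Algorithm 1 is well defined, the numbers $t_n,\alpha_n,\beta_n$ tend to infinity, and the following statements hold.*

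*(i) The sequence $\{x_n\}$ converges strongly to $z$.*

*(ii) Whenever $t_n\ge1$, and in particular whenever $n\ge8\alpha$,*
$$E(x_n)\le\frac{3R}{\sqrt{\beta_n}},\qquad\|x_n-Sx_n\|\le R\min\left\{\frac8{\sqrt{\alpha_n}},\frac{64\sqrt{L\beta_n}}{\alpha_n}\right\}.\tag{10}$$

*(iii) The first $n$ iterations, including all inner steps and rejected trials, use*
$$O\Big(\frac{\alpha_n}a+\log\frac L{\ell_0}\Big)\text{ evaluations of }S\quad\text{and}\quad O\Big(\frac{\sqrt{L\beta_n}}b\Big)\text{ split evaluations},\tag{11}$$
*with absolute implied constants.*

*(iv) For each fixed problem, $E(x_n)=o(\beta_n^{-1/2})$ and $\|x_n-Sx_n\|=o\big(\min\{\alpha_n^{-1/2},\sqrt{\beta_n}/\alpha_n\}\big)$.*

---

**Algorithm 1** An anchored inertial algorithm with two weights.

**Initialization:** Set $u_0=y_0=v$, $t_0=0$, $s_0=1$, $\ell=\ell_0$ and $n=1$.

**Step size:** Put $\alpha_n=\alpha s_{n-1}^a$ and $\beta_n=\beta s_{n-1}^b$. Let $\hat\tau$ be the positive root of $4\ell\beta_n\tau^2=(t_{n-1}+\tau)(s_{n-1}+\tau)$, and set
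$$\tau_n=\max\Big\{\frac{s_{n-1}}{8\alpha_n-1},\hat\tau\Big\},\qquad t_n=t_{n-1}+\tau_n,\qquad s_n=1+t_n,\tag{12}$$
$$\delta_n=\frac{\tau_n}{s_n},\quad\theta_n=\frac{\tau_n}{t_n},\quad\mu_n=2\delta_n\alpha_n,\quad\kappa_n=\ell\delta_n\theta_n\beta_n,\quad\gamma_n=\frac{\alpha_n}{36\ell\beta_n}.$$

**Iterative step:** With $M_np=\delta_n\beta_n\nabla\Phi((1-\theta_n)y_{n-1}+\theta_np)$, compute
$$\begin{aligned}w_n&=\delta_nv+(1-\delta_n)u_{n-1},\\ p_n&=\begin{cases}\mathcal H(\delta_n\alpha_n,\;w_n-M_nu_{n-1},\;u_{n-1}),&\kappa_n\le\mu_n,\\ \mathcal G(M_n,\;\kappa_n,\;w_n-\delta_n\alpha_nFu_{n-1},\;u_{n-1}),&\kappa_n>\mu_n,\end{cases}\\ u_n&=w_n-\delta_n\alpha_nFp_n-M_np_n,\\ y_n&=(1-\theta_n)y_{n-1}+\theta_np_n,\\ x_n&=\mathcal H(\gamma_n,y_n,y_n).\end{aligned}\tag{13}$$

**Acceptance test:** If
$$\|u_n-p_n\|\le\tfrac12\|u_{n-1}-p_n\|\quad\text{and}\quad|x_n-y_n|_A^2\le\ell\|x_n-y_n\|^2,\tag{14}$$
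put $\ell_n=\ell$ and increase $n$ by one. Otherwise, discard this trial and double $\ell$. Return to **Step size**.

---

**Proof.** *Step 1. The algorithm is well defined.* The numbers $\mu_n$ and $\kappa_n$ increase with $\tau_n$. They equal $1/4$ at the first and second entries of the maximum in (12), respectively. Thus, in every trial,
$$\min\{\mu_n,\kappa_n\}=\tfrac14.\tag{15}$$
If $\mu_n=1/4$, then $\delta_n\le1/8$. If $\kappa_n=1/4$, then $\delta_n\le\theta_n$ and (A1) give $\delta_n\le\frac12\sqrt{\ell_0/\ell}\le\frac12$. Together with (12), this shows that
$$s_n\le2s_{n-1},\qquad\tau_n\ge\frac{s_{n-1}^{1-a}}{8\alpha}\ge\frac1{8\alpha}.\tag{16}$$

Suppose that $\ell\ge L$. Then the second test in (14) holds, $M_n$ is $\kappa_n$-Lipschitz, and $\delta_n\alpha_nF$ is $\mu_n$-Lipschitz. If $\kappa_n\le\mu_n$, write
$$p_n-u_n=\big[p_n+\delta_n\alpha_nFp_n-(w_n-M_nu_{n-1})\big]+\big[M_np_n-M_nu_{n-1}\big].$$
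By (7) and (15), each bracket has norm at most $\frac14\|p_n-u_{n-1}\|$. If $\kappa_n>\mu_n$, exchange the roles of $M_n$ and $\delta_n\alpha_nF$. In both cases the trial is accepted.

The entire run therefore contains at most $\lceil\log_2(L/\ell_0)\rceil$ rejections, and $\ell_n<2L$. By (16), $t_n\ge n/(8\alpha)$, so $t_n,\alpha_n,\beta_n\to\infty$.

*Step 2. Proof of (iii).* Since $\kappa_n\ge1/4$ and $\theta_n\le1$, we have $\gamma_n\le\delta_n\alpha_n/9$. By (15), a trial thus uses $O(\mu_n)$ evaluations of $S$ and $O(\sqrt{\kappa_n})$ split evaluations. For the accepted trials,
$$\sum_{k\le n}\mu_k=2\alpha\sum_{k\le n}\frac{\tau_ks_{k-1}^a}{s_k}\le2\alpha\int_1^{s_n}s^{a-1}\,ds\le\frac{4\alpha_n}a,$$
$$\sum_{k\le n}\sqrt{\kappa_k}\le\sqrt{2L\beta}\int_0^{t_n}\frac{(1+t)^{b/2}}{\sqrt{t(1+t)}}\,dt\le\sqrt{2L\beta}\Big(2+\frac{3s_n^{b/2}}b\Big)=O\Big(\frac{\sqrt{L\beta_n}}b\Big).$$
The last integral was estimated by splitting it at $t=1$.

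By Step 1, a rejected trial in an iteration $k\le n$ has $\mu_k\le\frac14+\alpha_n\sqrt{\ell_0/\ell}$ and $\sqrt{\kappa_k}\le\sqrt{\ell\beta_n}$. The rejected values of $\ell$ are distinct numbers $2^i\ell_0<L$. Summing the geometric series proves (11).

*Step 3. An energy inequality.* From now on we consider only accepted trials. Put $E_k=E(y_k)$ and $D_k=\alpha_kFp_k+\beta_k\nabla\Phi(y_k)$, and let $q\in H_1$. By (13),
$$\tau_kD_k=s_{k-1}(u_{k-1}-p_k)+\tau_k(v-p_k)-s_k(u_k-p_k).$$
Take the inner product with $2(p_k-q)$ and apply (4). The terms $\|p_k-q\|^2$ cancel, and $s_k\|u_k-p_k\|^2\le s_{k-1}\|u_{k-1}-p_k\|^2$ by (14) and (16). Hence
$$2\tau_k\langle D_k,p_k-q\rangle\le s_{k-1}\|u_{k-1}-q\|^2-s_k\|u_k-q\|^2+\tau_k\big(\|v-q\|^2-\|v-p_k\|^2\big).$$
Since $\tau_k(p_k-q)=t_{k-1}(y_k-y_{k-1})+\tau_k(y_k-q)$, convexity of $\Phi$ gives
$$2\tau_k\langle\nabla\Phi(y_k),p_k-q\rangle\ge t_kE_k^2-t_{k-1}E_{k-1}^2-\tau_kE(q)^2.$$
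Combining these estimates, we obtain
$$\begin{aligned}&2\tau_k\alpha_k\langle Fp_k,p_k-q\rangle+\beta_k(t_kE_k^2-t_{k-1}E_{k-1}^2)+s_k\|u_k-q\|^2-s_{k-1}\|u_{k-1}-q\|^2\\&\qquad\le\tau_k\big(\beta_kE(q)^2+\|v-q\|^2-\|v-p_k\|^2\big).\end{aligned}\tag{17}$$

Put $\zeta_k=\beta_kt_kE_k^2/s_k$. We have $\beta_{k+1}/\beta_k-1\le b\tau_k/s_{k-1}\le\tau_k/(2s_k)$, and therefore
$$(\beta_{k+1}-\beta_k)t_kE_k^2\le\tfrac12\tau_k\zeta_k.\tag{18}$$
Now sum (17) with $q=z$. Use (18), the inequality $\langle Fp_k,p_k-z\rangle\ge0$, and Jensen's inequality for $y_n=t_n^{-1}\sum_{k\le n}\tau_kp_k$. This gives
$$s_n\zeta_n+t_n\|y_n-v\|^2\le s_nR^2+\tfrac12\sum_{k<n}\tau_k\zeta_k.\tag{19}$$
By induction, $\zeta_n\le2R^2$ for all $n$. In the rest of the proof we assume $t_n\ge1$, so that $s_n\le2t_n$. Then (19) yields
$$\beta_nE_n^2+\|y_n-v\|^2\le4R^2.\tag{20}$$

*Step 4. The fixed point residual of $y_n$.* Define
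$$G_n(q)=\frac1{t_n}\sum_{k\le n}\tau_k\langle Fp_k,p_k-q\rangle.$$
Divide (17) by $\alpha_k$ and sum by parts. Since $\{\alpha_k\}$ and $\{\beta_k\}$ are increasing, (18) gives
$$2t_nG_n(q)\le\frac{\|v-q\|^2}\alpha+\sum_{k\le n}\frac{\tau_k}{\alpha_k}\Big(\beta_nE(q)^2+\|v-q\|^2-\|v-p_k\|^2+\frac{\zeta_k}2\Big).\tag{21}$$
By (16) and (A2),
$$\frac1\alpha+\sum_{k\le n}\frac{\tau_k}{\alpha_k}\le\frac{2^a}\alpha\int_0^{s_n}s^{-a}\,ds\le\frac{2s_n}{\alpha_n}\le\frac{4t_n}{\alpha_n}.\tag{22}$$
Consequently,
$$\alpha_nG_n(q)\le2\big(\beta_nE(q)^2+\|v-q\|^2+R^2\big)\qquad(q\in H_1).\tag{23}$$
On the other hand, averaging (5) gives
$$\langle Fq,y_n-q\rangle+\frac1{2t_n}\sum_{k\le n}\tau_k\|Fp_k-Fq\|^2\le G_n(q).\tag{24}$$
We use (24) at $q=z$ and, as in the classical proof of the nonlinear ergodic theorem [25], at the mean $q=y_n$. Minkowski's inequality, (20) and (23) give
$$\|Fy_n\|\le\sqrt{2G_n(y_n)}+\sqrt{2G_n(z)}\le\frac{(\sqrt{20}+\sqrt8)R}{\sqrt{\alpha_n}}.\tag{25}$$

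*Step 5. Proof of (ii).* Put $d_n=y_n-x_n$ and $X_n=\sqrt{\ell_n\beta_n}\,\|d_n\|$. Lemma 4 gives $\|\gamma_nFx_n-d_n\|\le\frac14\|d_n\|$. It follows that
$$\gamma_n\|Fx_n\|\le\tfrac54\|d_n\|,\qquad\gamma_n\langle Fx_n,d_n\rangle\ge\tfrac34\|d_n\|^2,\qquad\langle Fx_n,d_n\rangle\ge\tfrac{\sqrt{15}}4\|Fx_n\|\|d_n\|.$$
The third inequality is obtained by squaring and using the arithmetic–geometric mean inequality. Monotonicity gives $\langle Fx_n,d_n\rangle\le\langle Fy_n,d_n\rangle$, and $d_n=0$ implies $Fx_n=0$. Using also (9) and (14), we find
$$\|Fx_n\|\le\frac4{\sqrt{15}}\|Fy_n\|,\qquad\|Fx_n\|\le\frac{45\sqrt{\ell_n\beta_n}}{\alpha_n}X_n,\qquad\sqrt{\beta_n}E(x_n)\le\sqrt{\beta_n}E_n+X_n.\tag{26}$$

It remains to bound $X_n$. By the definition of $\gamma_n$ and (24) with $q=x_n$,
$$27X_n^2\le\alpha_n\langle Fx_n,d_n\rangle\le\alpha_nG_n(x_n).\tag{27}$$
Since $\|d_n\|\le X_n$, inequalities (20) and (26) give $\beta_nE(x_n)^2+\|v-x_n\|^2\le8R^2+4X_n^2$. By (23) and (27), $27X_n^2\le18R^2+8X_n^2$, so $X_n\le R$. Now (10) follows from (20), (25), (26) and $\ell_n<2L$.

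*Step 6. Proof of (i).* The sequence $\{y_n\}$ is bounded, $\Phi(y_n)\to0$ and $Fy_n\to0$. By Lemma 1 and the weak lower semicontinuity of $\Phi$, all its weak cluster points lie in $\Omega$. In particular, $\liminf\|y_n-v\|\ge R$.

Let $\bar\zeta=\limsup\zeta_n$. Dividing (19) by $s_n$ gives $\bar\zeta+R^2\le R^2+\bar\zeta/2$. Thus $\zeta_n\to0$, which means that $\beta_nE_n^2\to0$. Using (19) again, we obtain $\|y_n-v\|\to R$.

Every weak cluster point is therefore a point of $\Omega$ within distance $R$ of $v$, and so equals $z$. Weak convergence of $y_n-v$ and convergence of its norm give $y_n\to z$. Finally, $\|d_n\|\le R/\sqrt{\ell_0\beta_n}\to0$, so $x_n\to z$.

*Step 7. Proof of (iv).* Put $c_k=2\langle v-z,p_k-z\rangle+\zeta_k/2$. Then $R^2-\|v-p_k\|^2+\zeta_k/2\le c_k$. By Step 6,
$$B_n:=\sum_{k\le n}\tau_kc_k=2t_n\langle v-z,y_n-z\rangle+\tfrac12\sum_{k\le n}\tau_k\zeta_k=o(s_n).$$
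We have $0\le1/\alpha_k-1/\alpha_{k+1}\le\tau_k/(s_k\alpha_k)$ and $s_n/\alpha_n\to\infty$. Summation by parts and (22) give
$$\Big|\sum_{k\le n}\frac{\tau_kc_k}{\alpha_k}\Big|\le\frac{|B_n|}{\alpha_n}+\sum_{k<n}\frac{\tau_k}{\alpha_k}\frac{|B_k|}{s_k}=o\Big(\frac{s_n}{\alpha_n}\Big).$$
Hence (21) and (22) imply that, for every sequence $q_n\to z$,
$$\alpha_nG_n(q_n)\le2\beta_nE(q_n)^2+o(1).$$
The choices $q_n=y_n$ and $q_n=z$, inserted in (25), give $\sqrt{\alpha_n}\|Fy_n\|\to0$. The choice $q_n=x_n$, with (26) and (27), gives $27X_n^2\le4X_n^2+o(1)$, so $X_n\to0$. Statement (iv) follows from (26). □

**Remark 1.**

(a) The inertia is of Nesterov's type. For $n\ge2$, the first gradient of a trial is evaluated at
$$y_{n-1}+\theta_n(\theta_{n-1}^{-1}-1)(y_{n-1}-y_{n-2})+\theta_n(u_{n-1}-p_{n-1}).$$
The averaging, and the freezing of one operator while the other is iterated, are adapted from [18–20]. Steps 4 and 5 convert the resulting gap estimate into bounds for the individual residuals.

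(b) Theorem 1 of [6] needs a qualification as printed, because its step size vanishes whenever $Au_n$ minimizes $g$. Take $H_1=H_2=\mathbb R$, $A=S=I$, $g=0$, $f(x)=x^2/2$ and $x_0=x_1=v=1$. With $\operatorname{prox}_{0f}=I$, scheme (2) remains at $1$, although $\Omega=\{0\}$. The theorem above covers this case and does not rely on [6].

## 4. Applications and Worst-Case Examples

We now compare Algorithm 1 with all deterministic methods. In this section, $H_1$ and $H_2$ are infinite-dimensional, $L\ge2$ and $R>0$. After a translation, we may take $v=0$. Let $\mathcal P(L,R)$ be the class of problems with $1+\|A\|^2\le L$ and $\operatorname{dist}(v,\Omega)\le R$.

A method may know $\lambda$, $L$ and $R$. It evaluates $S$, $A$, $A^*$ and the proximal operators at arbitrary points determined by the earlier answers. For $\varepsilon,\eta>0$, its output $x$ is an *$(\varepsilon,\eta)$-solution* if
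$$\|x-Sx\|\le\varepsilon R\qquad\text{and}\qquad E(x)\le\eta\sqrt L\,R.$$

Both examples use the resisting oracle technique [15]. The first adds a coordinate to a shift of the kind used in [13], and this coordinate couples the two residuals.

**Example 1.** Suppose that a method finds an $(\varepsilon,\eta)$-solution of every problem in $\mathcal P(L,R)$ with at most $N$ evaluations of $S$. We may assume that it makes exactly $N$.

Let $e_0,\dots,e_{N+1}$ be orthonormal in $H_1$, and write $x^i=\langle x,e_i\rangle$. Let $f$ be the indicator function of $\{x:x^0=0\}$ and $g$ that of $\{0\}$. Put $Ax=\sqrt{L-1}\,x^0e'$ for a unit vector $e'\in H_2$. Then $E(x)=\sqrt L\,|x^0|$. With
$$\rho=\frac R{\sqrt{N+1}},\qquad c=\frac\eta{\varepsilon+\eta},$$
define
$$Sx=\rho e_1+\sum_{i=1}^Nx^ie_{i+1}+\Big(cx^0+\sqrt{1-c^2}\,(x^{N+1}-\rho)\Big)e_0.$$
This mapping is nonexpansive by the Cauchy–Schwarz inequality. The point $\rho(e_1+\dots+e_{N+1})$ lies in $\Omega$ and has norm $R$.

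Fix $e_0$ and $e'$ in advance, so that $f$, $g$ and $A$ are fixed. Let $q_1,\dots,q_N$ be the queries to $S$, and let $q_{N+1}=x$ be the output. On receiving $q_j$, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1},q_1,\dots,q_j$. Then $q_j\perp e_i$ for all $i\ge j$, so $Sq_j$ depends only on vectors already chosen. The answers are thus consistent with the final mapping, and $x^{N+1}=0$.

It follows that $\langle x-Sx,e_0\rangle=(1-c)x^0+\sqrt{1-c^2}\,\rho$. Since $|x^0|\le\eta R$,
$$\frac{\sqrt{\varepsilon(\varepsilon+2\eta)}}{\varepsilon+\eta}\,\rho=\sqrt{1-c^2}\,\rho\le\varepsilon R+(1-c)\eta R=\frac{\varepsilon(\varepsilon+2\eta)}{\varepsilon+\eta}R.$$
Therefore
$$N+1\ge\frac1{\varepsilon(\varepsilon+2\eta)}.\tag{28}$$

**Example 2.** This is the classical example for linear equations [15]. Suppose that a method always finds an $(\varepsilon,\eta)$-solution with $N$ evaluations of $A$ and $A^*$ in total.

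Take orthonormal systems $e_1,\dots,e_{N+1}$ in $H_1$ and $e'_1,\dots,e'_{N+1}$ in $H_2$. Put $e_0=0$, $\rho=R/\sqrt{N+1}$, $\nu=\frac12\sqrt{L-1}$ and
$$Ax=\nu\sum_{i=1}^{N+1}\langle x,e_i-e_{i-1}\rangle e_i'.$$
Let $S=I$ and $f=0$, and let $g$ be the indicator function of $\{\nu\rho e_1'\}$. Then $\|A\|^2\le L-1$ and $\rho(e_1+\dots+e_{N+1})\in\Omega$.

Fix $e_1'$ in advance. At the $j$th query, choose $e_j$ and $e'_{j+1}$ orthogonal to all vectors chosen and all queries received so far in their respective spaces, including the current query. Each answer depends only on vectors already chosen. Finally, choose $e_{N+1}$ in the same way and orthogonal to the output $x$.

The $N+1$ coordinates of $Ax-\nu\rho e_1'$ then sum to $-\nu\rho$, so $E(x)\ge\nu R/(N+1)$. Since $\nu\ge\sqrt L/3$,
$$N+1\ge\frac1{3\eta}.\tag{29}$$

**Theorem 2.** *Let $H_1,H_2$ be infinite-dimensional, $L\ge2$ and $\varepsilon,\eta\in(0,1/6]$. Consider deterministic methods that find an $(\varepsilon,\eta)$-solution of every problem in $\mathcal P(L,R)$.*

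*(i) Every such method needs at least $\frac1{\varepsilon(\varepsilon+2\eta)}-1$ evaluations of $S$ on some problem, and at least $\frac1{3\eta}-1$ split evaluations on some problem.*

*(ii) With suitable parameters, Algorithm 1 is such a method and uses $O\big(\frac1{\varepsilon(\varepsilon+2\eta)}\big)$ evaluations of $S$ and $O(1/\eta)$ split evaluations, with absolute constants.*

*(iii) If any finite number of split evaluations is allowed, the least worst-case number $N_S$ of evaluations of $S$ satisfies*
$$\frac1{\varepsilon(\varepsilon+2\eta)}-1\le N_S\le\left\lceil\frac{(1+2\varepsilon+4\eta)^2}{\varepsilon(\varepsilon+2\eta)}\right\rceil.$$

**Proof.** Statement (i) and the lower bound in (iii) follow from (28) and (29).

For (ii), take
$$\ell_0=L,\qquad a=b=\tfrac14,\qquad\alpha=\min\Big\{\frac{64}{\varepsilon^2},\frac{210}{\varepsilon\eta}\Big\},\qquad\beta=\frac9{L\eta^2},$$
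and stop at the first $n$ with $t_n\ge1$. Then $\alpha_n/\alpha$ and $\beta_n/\beta$ lie in $[1,2^{1/4}]$. Since $192\cdot2^{1/8}<210$, inequality (10) shows that $x_n$ is an $(\varepsilon,\eta)$-solution. The counts follow from (11).

For the upper bound in (iii), put
$$\sigma=1+2\varepsilon+4\eta,\qquad N=\Big\lceil\frac{\sigma^2}{\varepsilon(\varepsilon+2\eta)}\Big\rceil,\qquad\omega=\frac\varepsilon{\varepsilon+\eta}.$$
Let $P=\operatorname{prox}_{K\Phi}$, with $K>0$ to be chosen. The mapping $V=((1-\omega)I+\omega P)S$ is nonexpansive and fixes $z=P_\Omega v$. Run the iteration of Lemma 2 from $h_1=v$. By induction, $\|h_k-z\|\le R$. Put $y=Sh_N$, $d=\|y-Py\|$ and $x=Vh_N$. This takes $N$ evaluations of $S$.

Firm nonexpansiveness of $P$ and (6) give
$$\omega(2-\omega)d^2\le\|y-z\|^2-\|x-z\|^2\le\|h_N-z\|^2-\|Vh_N-z\|^2\le R^2/N.$$
Thus $d\le(\varepsilon+\eta)R/\sigma$. Using (6) again,
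$$\|x-Sx\|\le\|x-y\|+\|h_N-x\|\le\omega d+\frac{2R}N\le\frac{2\sigma-1}{\sigma^2}\,\varepsilon R<\varepsilon R.$$
Comparing $Py$ with $z$ in the definition of $P$ gives $KE(Py)^2\le\|y-z\|^2\le R^2$. By (9),
$$E(x)\le\sqrt L(1-\omega)d+\frac R{\sqrt K}\le\frac{\eta\sqrt LR}\sigma+\frac R{\sqrt K}<\eta\sqrt LR,$$
provided that $K$ is large in terms of $\varepsilon,\eta,L$.

It remains to replace $P$ by finitely many split evaluations. For $w\in H_1$, the point $Pw$ minimizes a $1$-strongly convex function with a $(1+KL)$-Lipschitz gradient. Starting from $w$, $j$ gradient steps of size $1/(1+KL)$ approximate it with error at most $\xi\|w-Pw\|\le\xi\|w-z\|$, where $\xi=(KL/(1+KL))^j$. One Halpern step, or the final application of $V$, then turns an error $e$ into an error at most $e+\xi(R+e)$. The output therefore changes by at most $((1+\xi)^N-1)R$. Both residuals are Lipschitz, so both strict inequalities persist when $j$ is large in terms of $\varepsilon,\eta,L$. □

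**Corollary 1.** *In the setting of this section, let $r,r'>0$, and let $N$ count all evaluations together. A deterministic method can guarantee*
$$\|x-Sx\|=O(N^{-r})\qquad\text{and}\qquad E(x)=O(N^{-r'})$$
*uniformly on $\mathcal P(L,R)$ if and only if*
$$r'\le1\qquad\text{and}\qquad r\le\max\{\tfrac12,\,1-r'\}.$$
*Every such pair is attained along one strongly convergent run of Algorithm 1 that uses neither $L$ nor $R$. For each fixed problem, this run satisfies both estimates with $o$ in place of $O$.*

**Proof.** Inequalities (28) and (29) force $r+\min\{r,r'\}\le1$ and $r'\le1$. These are the stated conditions.

Conversely, take $\alpha=\beta=\ell_0=1$, $a=1/8$ and $b=r'/4$. Then $\sqrt{\beta_n}=\alpha_n^{r'}\le\alpha_n$. By (11), $n$ iterations use at most $C_L\alpha_n$ evaluations, where $C_L$ depends only on $L$. If $x_n$ is the last iterate completed within $N$ evaluations, then $N<C_L\alpha_{n+1}\le2C_L\alpha_n$. In particular, $t_n\ge1$ once $N$ is large in terms of $L$. The claims now follow from Theorem 1. □

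**Remark 2.** The attainable region has a jump. At $r=1/2$ one can have $E^2=O(N^{-2})$, so both objective gaps in (3) decay at Nesterov's rate. Any guarantee with $r>1/2$ forces $r'<1/2$, so that even $E^2=O(N^{-1})$ is lost.

**Remark 3.** In Theorem 2(ii), the value $L$ serves to meet accuracies prescribed in advance. For arbitrary admissible parameters, the relative accuracies $\varepsilon_n,\eta_n$ guaranteed by (10) satisfy
$$\alpha_n\le\frac{448}{\varepsilon_n(\varepsilon_n+2\eta_n)},\qquad\sqrt{L\beta_n}=\frac3{\eta_n}.$$
Thus, without knowing $L$, the algorithm matches both lower bounds for the accuracies it guarantees, up to factors depending on $a,b$ and the additive term $O(\log(L/\ell_0))$.

## 5. Conclusions

Under the hypotheses placed on the problem in [6], Algorithm 1 converges strongly to the nearest common solution, needs no operator norm, and has explicit bounds for both residuals. For deterministic methods in infinite dimensions, suitably chosen parameters make its two evaluation counts simultaneously optimal in order. The least number of evaluations of $S$ is asymptotic to $1/(\varepsilon(\varepsilon+2\eta))$.

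The exact leading constant is attained by a separate method, whose number of split evaluations we have not optimized. Our rates concern residuals and objective gaps, and no rate is claimed for $\|x_n-P_\Omega v\|$.
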